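# Uniform Shuffling in PairRank: Bounding the Loss of a Whole List by Its Adjacent Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise online learning to rank (OL2R) pays for the whole list that it shows, but learns only from adjacent documents. We ask whether a list shuffled subject to the certain rank orders can hide its loss from its adjacent pairs, and prove that it cannot if the shuffle is uniform. For every partial order, we construct a bijection of its linear extensions under which the loss of the whole list is at most the loss on adjacent pairs. One bijection serves all convex losses, and the constant 1 is best possible. This extends Foata's fundamental transformation to arbitrary partial orders. Consequently, PairRank with the uniform shuffle has regret $\tilde O(\|\gamma\|_2\,d\sqrt T)$ for position weights $\gamma$, without any gap or eigenvalue assumption. No shuffle is better by more than a logarithmic factor, and the two shuffles in the literature are polynomially worse in the list length.

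## 1 Introduction

An OL2R system must explore while it serves users. PairRank [9] does so by marking the document pairs whose order is certain and randomizing the rest. Its authors analyze a block shuffle, which permutes each connected group of uncertain pairs at random. They also report better empirical results for *conservative exploration*, which preserves every certain order. They do not specify its distribution or prove that it is better.

Conservative exploration has a potential weakness. The loss depends on all $L$ positions, while the model is updated only on the position pairs $(1,2),(3,4),\dots$. A list can be far from correct even though all its adjacent mistakes are tiny, as the reversal of the ideal list shows. Within a block, any two documents have a fair chance of becoming neighbors. Under conservative exploration, two uncertain documents may almost never meet. This raises our question: *can a conservative shuffle hide its loss from the adjacent pairs?*

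In this work, we show that the uniform distribution over the lists respecting the certain orders hides nothing, whatever the partial order is. We construct a bijection of these lists that turns adjacent mistakes into displacements and never increases their cost (Theorem 1). In contrast, the random topological sort used by PairRank's successors can hide a factor of order $L/\log L$.

We then derive the regret of PairRank with the uniform shuffle (Theorem 2) and lower bounds for the alternatives (Theorem 3). For Discounted Cumulative Gain (DCG) and Average Relevance Position (ARP), up to logarithms, the uniform shuffle improves the worst-case regret by a factor of at least $\sqrt L$ over topological sort and at least $L$ over the block shuffle.

## 2 Related Work

The relevant literature falls into two families. The first studies ranking by confident comparisons. TopRank [12] maintains a partial order and shuffles its layers. RecurRank [13] uses features and has gap-free regret, for a fixed item set with click feedback on individual positions.

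For changing queries and disjoint pairwise feedback, Jia et al. [9] bound the number of mis-ordered pairs. Their bound scales as $L^4/(p^{*2}\Delta^4)$, where $\Delta$ is the smallest gap and $p^*$ is the probability of full examination. Jia and Wang [10, 11] treat neural rankers using a random topological sort. The main term in [10] scales as $1/(p^*\Delta^2)$. These three analyses need a positive gap and a positive minimum eigenvalue, and they do not distinguish between conservative shuffles. Alon et al. [2] use the geometry of linear extensions to learn a ranking from arbitrary mis-ordered pairs, but count rounds rather than ranking loss.

The second family studies permutation statistics. Foata's fundamental transformation [6] carries descents to excedances. Petersen and Tenner [14] use a version of it to show that $\sum_j(\pi_j-j)_+$ and $\sum_j(\pi_j-\pi_{j+1})_+$ are equidistributed over all permutations. These results are the closest to Theorem 1, and correspond to the case in which no order is certain. Björner and Wachs [3] study when the inversion number and the major index are equidistributed over linear extensions, which requires a forest structure. Chan and Pak [4] survey inequalities for general partial orders.

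We know of no earlier comparison between excedances and descents for every partial order. Our construction combines two existing devices: sorting the top row of a two-row array, as in the transformations of Foata and of Han [7], and the involutions that generate promotion [15].

## 3 Method

In this section, we describe PairRank with the uniform shuffle, compare its loss with its adjacent mistakes, and bound its regret. Complete proofs are in the appendix.

### 3.1 Problem Formulation

In round $t\le T$, the ranker receives $L\ge3$ documents with features $\mathbf x_1,\dots,\mathbf x_L$ in the unit ball of $\mathbb R^d$. They may depend arbitrarily on the past. Document $i$ has score $s_i=\mathbf x_i^\top\theta^*$, where $\|\theta^*\|\le1$ is unknown. In the analysis we number the documents so that $s_1\ge\dots\ge s_L$, and we usually omit $t$.

The ranker shows a list $\pi=\pi_1\cdots\pi_L$, with document $\pi_j$ in position $j$. Positions $2k-1$ and $2k$ form *slot* $k$. A random set $O_t$ of slots reports a preference. Given the past, the query and the list, each slot belongs to $O_t$ with probability at least $p$. Given also $O_t$, the reports are independent, and slot $k$ prefers its upper document with probability $\sigma(s_{\pi_{2k-1}}-s_{\pi_{2k}})$, where $\sigma$ is the sigmoid. This is the noise model of [9]. Our $p$ plays the role of $p^*$ and includes the chance that the two clicks differ.

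Define the *position losses* and the *adjacent mistakes* by
$$\ell_j(\pi)=s_j-s_{\pi_j},\qquad h_j(\pi)=(s_{\pi_{j+1}}-s_{\pi_j})_+ ,$$
and write $\ell^+,\ell^-$ for the positive and negative parts of $\ell$. For position weights $\gamma_1\ge\dots\ge\gamma_L$, the regret is
$$R_T(\gamma)=\mathbb E\sum_{t=1}^T\sum_{j=1}^L\gamma_j\,\ell_j(\pi^t).$$
DCG has $\gamma_j=1/\log_2(1+j)$, and unnormalized ARP has $\gamma_j=-j$. Adding a constant to $\gamma$ leaves the regret unchanged, so we put $|\gamma|_q=\min_b\|\gamma-b\mathbf 1\|_q$.

### 3.2 Conservative Exploration

#### 3.2.1 Certain rank orders

Let $M_t=I+\sum\mathbf z\mathbf z^\top$, summed over the feature differences $\mathbf z$ of all slots reported before round $t$. Let $\hat\theta_t$ minimize the cross-entropy loss of those reports plus $\frac12\|\theta\|^2$ over the unit ball. Put $w(i,j)=\|\mathbf x_i-\mathbf x_j\|_{M_t^{-1}}$ and
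$$\Gamma=d\log(1+2LT/d),\qquad \delta=\frac1{L^2T},\qquad \alpha=5+\tfrac52\sqrt{\Gamma+2\log(1/\delta)} .$$
This is the estimator of [9] with two simplifications: constrained minimization replaces projection, and the confidence radius is fixed at its deterministic upper bound.

**Definition 1** (Certain Rank Order [9]). The ordered pair $(i,j)$ is *certain* if $\sigma\big((\mathbf x_i-\mathbf x_j)^\top\hat\theta_t\big)-\alpha w(i,j)>\frac12$. Two documents are *uncertain* if neither of their orders is certain. We write $P_t$ for the set of certain pairs.

**Lemma 1.** Let $E_t$ be the event $\|\hat\theta_t-\theta^*\|_{M_t}\le2\alpha$. With probability at least $1-\delta$, all of $E_1,\dots,E_T$ hold. On $E_t$:

1. if $(i,j)$ is certain, then $s_i>s_j$;
2. if $s_i-s_j>15\alpha w(i,j)$, then $(i,j)$ is certain;
3. if $|s_i-s_j|\le2\alpha w(i,j)$, then $i$ and $j$ are uncertain.

#### 3.2.2 The uniform shuffle

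Given a set $P$ of ordered pairs, call a sequence of distinct documents *legal* if it never places $j$ before $i$ with $(i,j)\in P$. Let $\mathcal L(P)$ be the set of legal full lists, i.e., the linear extensions of $P$. We do not require $P$ to be transitive.

**Definition 2** (Shuffle). A *shuffle* is a rule that maps $P_t$ to a distribution over lists. The *uniform shuffle* draws $\pi^t$ uniformly from $\mathcal L(P_t)$.

The set $P_t$ agrees with the estimated scores, so it is acyclic. An exact uniform sample takes expected time $O(L^3\log L)$ [8].

#### 3.2.3 Adjacent pairs reveal the loss

Let $c(u,v)$ be the cost of showing document $v$ where document $u$ belongs.

**Definition 3** (Admissible Cost). A cost is *admissible* if $c(u,v)=0$ for $v\le u$ and
$$c(u,v)+c(u',v')\le c(u,v')+c(u',v)\qquad\text{for all }u<u',\ v<v'. \tag{1}$$

Condition (1) is the Monge property. One example is $\mathbf 1\{u\le k<v\}$, which counts intruders in the top $k$. Another is $\psi(s_u-s_v)$, for any convex $\psi$ that vanishes on $(-\infty,0]$. Indeed, the two arguments on the left of (1) then lie between those on the right and have the same sum.

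**Theorem 1.** Let $P$ be any set of pairs $(i,j)$ with $i<j$. There is a bijection $\Psi:\mathcal L(P)\to\mathcal L(P)$ such that, for every $\pi\in\mathcal L(P)$ and every admissible cost,
$$\sum_{j=1}^L c\big(j,\Psi(\pi)_j\big)\ \le\ \sum_{j=1}^{L-1}c(\pi_{j+1},\pi_j). \tag{2}$$
Equality holds when $P=\emptyset$.

*Proof Sketch.* We read $\pi$ from left to right and maintain a rearrangement of the prefix. When a document arrives, its predecessor is sent toward the position where the newcomer belongs. If a certain order blocks the moving document, the blocking document continues in its place. Each step is reversible, and by (1) a hand-over never increases the cost. ∎

Under the uniform shuffle, $\Psi(\pi)$ has the same law as $\pi$. Hence the cost of the whole list is stochastically dominated by the cost of its adjacent mistakes, jointly over all admissible costs.

No shuffle achieves a constant below 1, even in expectation. When $P=\emptyset$, averaging over the unknown true order makes any shuffle uniform, and then equality holds.

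**Corollary 1.** For $P$ as in Theorem 1, there are bijections $\Psi_+,\Psi_-$ of $\mathcal L(P)$ with $\|\ell^\pm(\Psi_\pm\pi)\|_2\le\|h(\pi)\|_2$ for every $\pi$. For uniform $\pi$,
$$\tfrac12\,\mathbb E\|h\|_2^2\ \le\ \mathbb E\|\ell\|_2^2\ \le\ 2\,\mathbb E\|h\|_2^2 .$$

Individual lists satisfy no such bound. With equally spaced scores, the reversed list has $\|\ell\|_2^2/\|h\|_2^2=L(L+1)/3$.

### 3.3 Regret Analysis

On $E_t$, every adjacent mistake of a legal list is an uncertain pair. Let $V_t(\pi)$ be the sum of $w(\pi_j,\pi_{j+1})^2$ over the uncertain adjacent pairs of $\pi$. Pairs in positions $(2k,2k+1)$ are never reported, but the uniform shuffle controls them too.

**Lemma 2.** Under the uniform shuffle, $\sum_{t\le T}\mathbb E\min\{1,V_t(\pi^t)\}\le11\,\Gamma/p$.

Let $K_\Delta(\pi)$ count the mis-ordered pairs whose scores differ by at least $\Delta$. Let $m_\Delta$ be an upper bound on the number of documents of one query with scores in a half-open interval of length $\Delta$.

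**Theorem 2.** PairRank with the uniform shuffle satisfies, for every $\gamma\in\mathbb R^L$ and every $\Delta>0$,
$$\mathbb E\sum_{t,j}|\gamma_j\,\ell_j(\pi^t)|\le100\,\|\gamma\|_2\,\alpha\sqrt{\Gamma T/p}+45\,\|\gamma\|_1\Gamma/p, \tag{3}$$
$$\mathbb E\sum_tK_\Delta(\pi^t)\le11\Big(L^2+\frac{1800\,m_\Delta\alpha^2}{\Delta^2}\Big)\frac\Gamma p+1. \tag{4}$$

*Proof Sketch.* Lemma 1 gives $\|h\|_2\le15\alpha\sqrt{V_t}$. Corollary 1 transfers this bound to the whole list, and Lemma 2 sums it over time. ∎

*Remark 1.* Centering $\gamma$ in (3) gives $R_T(\gamma)=\tilde O\big(|\gamma|_2\,d\sqrt{T/p}+|\gamma|_1d/p\big)$. Because of its absolute values, (3) also covers any nonlinear metric that is $|\gamma_j|$-Lipschitz in the score at position $j$.

*Remark 2.* If all gaps are at least $\Delta$, then $K_\Delta$ is the Kendall distance used in [9], we may take $m_\Delta=1$, and $L\le4/\Delta$. Bound (4) becomes $O\big(d^2\log^2(LT)/(p\Delta^2)\big)$. This removes the factor $L^4$ and the eigenvalue assumption of [9], and halves the exponents of $p$ and $\Delta$.

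## 4 Comparison of Shuffles

In this section, we compare the uniform shuffle with its alternatives. The comparison is by worst-case lower bounds, and we report no simulations.

### 4.1 Comparison Setup

All shuffles use the estimator and the certain orders of Section 3.2.1. There are two baselines.

- **Block shuffle** [9]: it uniformly permutes each connected component of the graph of uncertain pairs.
- **Topological sort** [10, 11]: it fills each position with a uniform choice among the remaining documents that have no remaining certain predecessor.

### 4.2 Comparison Results

**Theorem 3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma$ be nonincreasing, $d\ge2$ and $T\ge C_0(\alpha dL)^2$. For each shuffle below, some instance with $p=1$ gives the stated regret.

- (a) Any shuffle: $R_T(\gamma)\ge c_0\,|\gamma|_2\,\alpha\sqrt{dT}$.
- (b) Topological sort: $R_T(\gamma)\ge c_0\,|\gamma|_1\,\alpha\sqrt{dT/\log L}$.
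- (c) Block shuffle: $R_T(\gamma)\ge c_0\,|\gamma|_1\,\alpha\sqrt{dLT}$.

Moreover, for every $p$ and every $T\ge d^2/p$, every algorithm has $R_T(\gamma)\ge\frac18|\gamma|_2\sqrt{dT/p}$ on some instance.

In the setting of (a), the uniform shuffle is therefore optimal among all shuffles up to a factor $O(\sqrt{\log(LT)})$, for every $\gamma$. The table shows the coefficient of $d\sqrt T$, with logarithms omitted.

| Metric | Uniform (tight) | Topological (at least) | Block (at least) |
|---|---|---|---|
| Sum of the top $k\le L/2$ scores | $\sqrt k$ | $k$ | $k\sqrt L$ |
| DCG | $\sqrt L$ | $L$ | $L^{3/2}$ |
| ARP | $L^{3/2}$ | $L^2$ | $L^{5/2}$ |

The baselines fail for different reasons. Topological sort hides its loss. Suppose that the good half of the documents forms a certain chain and the bad half is unconstrained. The sort then tends to exhaust the bad half first, and the halves meet only $O(\log L)$ times in expectation. With scores 1 and 0, this gives $\mathbb E\|\ell\|_2^2=\Omega(L)$ but $\mathbb E\|h\|_2^2=O(\log L)$.

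The block shuffle instead pays for reversing orders that it already knows. Its hard instance has some minimum gap $\Delta$ and produces $\Omega(Ld\alpha^2/\Delta^2)$ mis-ordered pairs, against $O(\Gamma\alpha^2/\Delta^2)$ for the uniform shuffle. The separation thus holds for the original regret of [9] as well.

## 5 Conclusion

We asked whether conservative exploration can hide its loss from the pairs that it learns from. The uniform shuffle cannot, for any partial order and any admissible cost. This gives PairRank gap-free guarantees with the optimal dependence on the position weights, which the two earlier shuffles lack.

Two limitations remain. Our upper bound exceeds the lower bound for arbitrary algorithms by a factor $\tilde O(\sqrt d)$, which by Theorem 3(a) no change of shuffle can remove. Our bounds also depend on the least frequently reported slot. A version of Theorem 1 that favors the top positions would be a natural next step.

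## A Preliminaries

**Lemma 3** ([1, Theorem 1]). Let $\mathbf z_i$ be predictable vectors, and let $\eta_i$ be adapted, conditionally centered and conditionally $\frac12$-sub-Gaussian. Put $A_n=I+\sum_{i\le n}\mathbf z_i\mathbf z_i^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{i\le n}\eta_i\mathbf z_i\Big\|_{A_n^{-1}}^2\le\tfrac14\big(\log\det A_n+2\log(1/\delta)\big).$$

We also use three elementary facts.

- On $[-2,2]$ we have $\frac1{10}\le\sigma'\le\frac14$.
- There are at most $LT/2$ reports, each with $\|\mathbf z\|\le2$. The AM–GM inequality therefore gives $\log\det M_t\le\Gamma$ for $t\le T+1$.
- Let $\beta_j$ exchange the entries in positions $j,j+1$ of a legal sequence, unless they form a pair of $P$. An exchange alters the order of that pair only, so $\beta_j$ is an involution on legal sequences.

## B Proof of Lemma 1

Let $F$ be the objective minimized by $\hat\theta_t$, and put $\mathbf v=\hat\theta_t-\theta^*$. On the unit ball, $\nabla^2F\succeq M_t/10$. Optimality gives $\nabla F(\hat\theta_t)^\top\mathbf v\le0$, so
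$$\tfrac1{10}\|\mathbf v\|_{M_t}^2\le\big(\nabla F(\hat\theta_t)-\nabla F(\theta^*)\big)^\top\mathbf v\le\|\nabla F(\theta^*)\|_{M_t^{-1}}\|\mathbf v\|_{M_t}.$$
Here $\nabla F(\theta^*)=\theta^*-\sum\eta\,\mathbf z$, where the $\eta$ are the centered binary reports. By Lemma 3, with probability at least $1-\delta$, its $M_t^{-1}$-norm is at most $1+\frac12\sqrt{\Gamma+2\log(1/\delta)}=\alpha/5$ for all $t$. This gives $E_t$.

On $E_t$, the estimated preference probability is within $\frac12\alpha w(i,j)$ of $\sigma(s_i-s_j)$. The three claims follow because $x/10\le\sigma(x)-\frac12\le x/4$ for $0\le x\le2$. ∎

## C Proof of Theorem 1 and Corollary 1

**The bijection.** We define $\Psi$ on all legal sequences by induction on their length. It fixes sequences of length one. Consider a legal sequence $\rho x$, where $\rho$ has $n$ entries, of which $r-1$ are smaller than $x$. Set
$$\Psi(\rho x)=\big(\beta_r\beta_{r+1}\cdots\beta_{n-1}\Psi(\rho)\big)\,x .$$
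Here $\beta_{n-1}$ acts first, and the product is empty if $r\ge n$.

By induction, $\Psi$ preserves legality, the set of entries and the last entry. Thus $\Psi(\rho x)$ determines $x$ and $r$. Undoing the involutions recovers $\Psi(\rho)$, and hence $\rho$. So $\Psi$ is injective, and it permutes the finite set $\mathcal L(P)$.

**The inequality.** Assign cost $c(u,v)$ to a column with top entry $u$ and bottom entry $v$. For a sequence $\rho$, let $C(\rho)$ be the total cost of the two-row array with bottom row $\rho$ and with the same entries, in increasing order, on top. For a full list, $C(\pi)=\sum_jc(j,\pi_j)$. A sequence of length one has cost zero, so (2) follows by summing the inequality
$$C(\Psi(\rho x))\le C(\Psi(\rho))+c(x,\rho_n). \tag{5}$$

To prove (5), let $u_1<\dots<u_n$ be the entries of $\rho$. If $x>u_n$, the array only gains the column $(x,x)$. Since $c(x,x)=c(x,\rho_n)=0$, equality holds.

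Suppose that $x<u_n$, so that $r\le n$. In the array of $\Psi(\rho)$, the last column is $(u_n,\rho_n)$ and has cost zero. Replace its top entry by $x$. The total cost is now the right side of (5).

For $j=n-1,n-2,\dots,r$, exchange the top entries in columns $j,j+1$ and apply $\beta_j$ to the bottom row. Before this step, these columns are $(u_j,v)$ and $(x,v')$, with $x<u_j$. There are two cases.

- If $\beta_j$ exchanges $v$ and $v'$, the two columns trade places and the cost is unchanged.
- Otherwise $(v,v')\in P$, so $v<v'$. The columns become $(x,v)$ and $(u_j,v')$. By (1), $c(x,v)+c(u_j,v')\le c(x,v')+c(u_j,v)$, so the cost does not increase.

Finally, append the column $(u_n,x)$, which has cost zero. The top row is now $u_1,\dots,u_{r-1},x,u_r,\dots,u_n$, and the bottom row is $\Psi(\rho x)$. This proves (5). If $P=\emptyset$, the second case never occurs, so equality holds. ∎

**Proof of Corollary 1.** Take $\Psi_+=\Psi$ and $c(u,v)=(s_u-s_v)_+^2$. For $\Psi_-$, apply the same result to the reflected problem
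$$\pi'_j=L+1-\pi_{L+1-j},\qquad s'_i=-s_{L+1-i},\qquad P'=\{(L+1-j,\,L+1-i):(i,j)\in P\},$$
in which $\ell'_j=-\ell_{L+1-j}$ and $h'_j=h_{L-j}$. Adding the two squared bounds and averaging gives the upper inequality.

For the lower inequality, $s_i\ge s_j$ gives
$$s_{\pi_j}-s_{\pi_i}\le\ell_i^++\ell_j^-\qquad(i<j). \tag{6}$$
Taking $j=i+1$ yields $\|h\|_2^2\le2\|\ell\|_2^2$. ∎

## D Proof of Theorem 2

### D.1 Proof of Lemma 2

Condition on the past and the query. Put $w_k(\pi)=w(\pi_{2k-1},\pi_{2k})$ and $W(\pi)=\sum_kw_k(\pi)^2$.

**From adjacent pairs to slots.** For $r\in\{0,1\}$, obtain $\pi^{(r)}$ from $\pi$ by applying all $\beta_{2k}$ with $2k<L$ and $k\equiv r\pmod2$. Each $\pi^{(r)}$ is uniform on $\mathcal L(P_t)$.

Suppose that $\pi_{2k},\pi_{2k+1}$ are uncertain and $k\equiv r$. Then slot $k$ of $\pi^{(r)}$ holds $\pi_{2k-1}$ and $\pi_{2k+1}$. The triangle inequality gives
$$w(\pi_{2k},\pi_{2k+1})^2\le2w_k(\pi)^2+2w_k(\pi^{(r)})^2 .$$
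Hence $V_t(\pi)\le3W(\pi)+2W(\pi^{(0)})+2W(\pi^{(1)})$. Since $\min\{1,\cdot\}$ is subadditive,
$$\mathbb E\min\{1,V_t\}\le7\,\mathbb E\min\{1,W\}.$$

**From slots to the determinant.** Let $Z=\sum_{k\in O_t}w_k(\pi)^2$. Then $Z\le W$ and $\mathbb E[Z\mid\pi]\ge pW$. For positive semidefinite $A$ we have $\det(I+A)\ge1+\operatorname{tr}A$. When $W>0$, this and concavity give
$$\log\frac{\det M_{t+1}}{\det M_t}\ge\log(1+Z)\ge(\log2)\min\{1,Z\}\ge(\log2)\frac ZW\min\{1,W\}.$$
Taking expectations and summing yields $\sum_t\mathbb E\min\{1,W\}\le\Gamma/(p\log2)$. Finally, $7/\log2<11$. ∎

### D.2 The regret bounds

Condition on a past in which $E_t$ holds, and on the query. By Lemma 1(1), Corollary 1 applies to $P_t$. If $h_j(\pi)>0$, then $(\pi_j,\pi_{j+1})$ is not certain by Lemma 1(1), and $(\pi_{j+1},\pi_j)$ is not certain because $\pi$ is legal. Lemma 1(2) then gives $h_j\le15\alpha w(\pi_j,\pi_{j+1})$. Therefore
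$$\|\ell^\pm(\Psi_\pm\pi)\|_2\le\|h(\pi)\|_2\le15\alpha\sqrt{V_t(\pi)}. \tag{7}$$
Write $U_t=\min\{1,V_t(\pi)\}$.

**Proof of (3).** Use (7) and Cauchy–Schwarz when $V_t\le1$, and $|\ell_j|\le2$ otherwise. This gives
$$\sum_j|\gamma_j|\,\ell_j^\pm(\Psi_\pm\pi)\le15\alpha\|\gamma\|_2\sqrt{U_t}+2\|\gamma\|_1U_t .$$
Both $\Psi_\pm\pi$ are uniform. Add the two signs and sum over $t$, using Lemma 2 and its consequence $\sum_t\mathbb E\sqrt{U_t}\le\sqrt{11\Gamma T/p}$. The result is at most
$$30\sqrt{11}\,\|\gamma\|_2\,\alpha\sqrt{\Gamma T/p}+44\|\gamma\|_1\Gamma/p .$$
Rounds in which $E_t$ fails add at most $2\|\gamma\|_1T\delta\le\|\gamma\|_1\Gamma/p$. Since $30\sqrt{11}<100$, (3) follows.

**Proof of (4).** We use a weighted analogue of the Diaconis–Graham bound [5]. Let positions $i<j$ satisfy $g=s_{\pi_j}-s_{\pi_i}\ge\Delta$. By (6), either $\ell_i^+\ge g/2$ or $\ell_j^-\ge g/2$.

For a fixed $i$, the first alternative puts $s_{\pi_j}$ in $[s_{\pi_i}+\Delta,\ s_{\pi_i}+2\ell_i^+]$. It therefore holds for at most $m_\Delta\lfloor2\ell_i^+/\Delta\rfloor\le4m_\Delta(\ell_i^+)^2/\Delta^2$ values of $j$. The second alternative is symmetric, so
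$$K_\Delta(\pi)\le\sum_\pm\min\Big\{\frac{L^2}2,\ \frac{4m_\Delta\|\ell^\pm(\pi)\|_2^2}{\Delta^2}\Big\}.$$
By (7), the conditional expectation of the right side is at most $(L^2+1800m_\Delta\alpha^2/\Delta^2)\,\mathbb EU_t$. Now apply Lemma 2. Rounds in which $E_t$ fails add at most $L^2T\delta=1$. ∎

## E Proof of Theorem 3

Assume that $\gamma$ is not constant, and put $a=\lfloor L/2\rfloor$. Then $|\gamma|_2=\|\gamma-\bar\gamma\mathbf 1\|_2$, where $\bar\gamma$ is the mean of $\gamma$, and $|\gamma|_1=\sum_{j\le a}(\gamma_j-\gamma_{L+1-j})$. The loss of each round is nonnegative by the rearrangement inequality, so we may discard rounds and events.

### E.1 The three shuffle bounds

Let $n=\lfloor T/(2d)\rfloor$. Each instance starts with $T-(d-1)n\ge T/2$ warm-up rounds, in which $\mathbf x_i=(i/L)\mathbf e_1$. For each $k=2,\dots,d$, there follows a phase of $n$ rounds with $\mathbf x_i=\xi_i\mathbf e_1+\zeta_i\mathbf e_k$. For large $C_0$, all vectors below have norm at most 1.

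During phase $k$, let $\mu$ be the $k$-th diagonal entry of $M_t$. It starts at 1, and a slot holding $i$ and $j$ adds $(\zeta_i-\zeta_j)^2$ to it. Cauchy–Schwarz gives $w(i,j)\ge|\zeta_i-\zeta_j|/\sqrt\mu$. By Lemma 1(3), on $E_t$,
$$|s_i-s_j|\le2\alpha|\zeta_i-\zeta_j|/\sqrt\mu\quad\Longrightarrow\quad i\text{ and }j\text{ are uncertain}. \tag{8}$$
The event $E_t$ is determined before the list is drawn and has probability at least $1-\delta$. Note also that $(d-1)\sqrt n=\Omega(\sqrt{dT})$.

**(a) Any shuffle.** Take $\xi=0$, $\zeta=(\gamma-\bar\gamma\mathbf 1)/|\gamma|_2$ and $\theta^*=\pm\epsilon(0,1,\dots,1)$, with $\epsilon=\alpha/\sqrt n$. The documents keep the same names under both signs. A round adds at most $2\|\zeta\|_2^2=2$ to $\mu$, so $\mu\le4n$. By (8), $P_t=\emptyset$ on $E_t$, and the shuffle uses the same distribution under both signs.

For any list, the losses under the two signs add up to
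$$\epsilon\sum_j\gamma_j(\zeta_j-\zeta_{L+1-j})=\epsilon|\gamma|_2\Big(1-\sum_j\zeta_j\zeta_{L+1-j}\Big)\ge\epsilon|\gamma|_2, \tag{9}$$
by Chebyshev's sum inequality. One sign therefore gives regret at least $(1-\delta)(d-1)n\,\epsilon|\gamma|_2/2$.

**(b) Topological sort.** Put $H=\sum_{r\le L}1/r$, $B=1+n(H+1)$ and $\epsilon=\alpha/\sqrt B$. Take $\theta^*=(\frac12,\epsilon,\dots,\epsilon)$. The *good* documents $i\le a$ have $\xi_i=\epsilon(a-i)/L$ and $\zeta_i=\frac12$, so their scores lie in $[\epsilon/2,\epsilon]$. The remaining *bad* documents have zero features.

Call a round of a phase *regular* if $E_1,\dots,E_t$ hold and $\mu\le B$ at its start. After the warm-up, $M_t\succeq I+\frac T{2L^2}\mathbf e_1\mathbf e_1^\top$, so $\|\mathbf e_1\|_{M_t^{-1}}<1/(30\alpha)$. In a regular round, the good documents thus form a certain chain by Lemma 1(2). All other pairs are uncertain by (8).

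*Rounds are regular with constant probability.* In a regular round with $r\ge1$ bad documents left to place, the next document is good with probability at most $1/(r+1)$. The expected number of good documents before the next bad one is therefore at most $1/r$. So at most $H$ good documents precede the last bad one, in expectation.

A slot containing both types has a good document that precedes the last bad one or immediately follows it. The expected number of such slots is at most $H+1$. Each adds $\frac14$ to $\mu$, and other slots add nothing.

By Markov's inequality, the regular rounds of a phase add more than $n(H+1)$ to $\mu$ with probability at most $\frac14$. If they do not, and all $E_t$ hold, then by induction the whole phase is regular. Each round is thus regular with probability at least $\frac34-\delta\ge\frac12$.

*Regular rounds are costly.* Let $N_j$ count the good documents in the first $j$ positions. With $g\ge1$ good and $r$ bad documents left, the next one is good with probability $1/(r+1)\le g/(g+r)$. Hence
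$$\mathbb E[N_{j+1}\mid N_j]\le N_j+\frac{a-N_j}{L-j},$$
and induction gives $\mathbb EN_j\le ja/L$. Summation by parts yields $\mathbb E\sum_j\gamma_j\mathbf 1\{\pi_j\text{ is good}\}\le\frac aL\sum_j\gamma_j$.

The score vector is $\frac\epsilon2\mathbf 1\{i\le a\}$ plus a nonincreasing vector, whose contribution to the loss is nonnegative. Shift $\gamma$ so that $\gamma_{a+1}=0$. The expected loss is then at least
$$\frac\epsilon2\Big(\frac{L-a}L\sum_{j\le a}|\gamma_j|+\frac aL\sum_{j>a}|\gamma_j|\Big)\ge\frac{\epsilon|\gamma|_1}6 .$$
Multiplying by $(d-1)n/2$ proves (b).

**(c) Block shuffle.** Take $\theta^*=\mathbf e_1$, $\xi_i=-i\Delta$ and $\zeta_i=\frac12(i\bmod2)$, with $\Delta=\alpha/\sqrt{nL}$. Then $\mu\le1+nL/8\le nL$. By (8), on $E_t$ each pair $i,i+1$ is uncertain, so the whole list is one block. Its expected loss is
$$\frac\Delta2\sum_{j\le a}(\gamma_j-\gamma_{L+1-j})(L+1-2j)\ge\frac\Delta2|\gamma|_1(L-a)\ge\frac{\Delta L|\gamma|_1}4,$$
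again by Chebyshev's sum inequality. Multiplying by $(1-\delta)(d-1)n$ proves (c).

All gaps in this instance are at least $\Delta$. The expected number of mis-ordered pairs is at least $(1-\delta)(d-1)nL(L-1)/4=\Omega(Ld\alpha^2/\Delta^2)$, as stated in Section 4.2.

### E.2 Arbitrary algorithms

Now let $n=\lfloor T/d\rfloor$ and $\epsilon=(2np)^{-1/2}$. Draw $\theta^*$ uniformly from $\{\pm\epsilon\}^d$. Its norm is at most 1 because $T\ge d^2/p$. For each $k\le d$, present $\mathbf x_i=\zeta_i\mathbf e_k$ for $n$ rounds, with $\zeta$ as in (a). Any remaining rounds have zero features. Each slot reports independently with probability $p$.

The Kullback–Leibler divergence between Bernoulli variables with means $\sigma(x)$ and $\sigma(-x)$ is $x\tanh(x/2)\le x^2/2$. By the chain rule, the divergence between the two laws of the interaction obtained by flipping $\theta_k^*$ is at most $np\epsilon^2=\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$.

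By (9), each round of phase $k$ then has expected loss at least $\epsilon|\gamma|_2/4$, averaged over the two signs. The average regret is at least $dn\epsilon|\gamma|_2/4\ge\frac18|\gamma|_2\sqrt{dT/p}$, so some $\theta^*$ has at least this regret. ∎
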